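# LAYER-WISE PRUNING WITH WIDE GAUSSIAN INPUTS: A SHARP THRESHOLD FOR STABLE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise pruning replaces the weights of each neuron by a sparse vector with nearly the same responses. Nonconvex reweighting is used in the hope of approaching the sparsest such vector. We determine how close stable algorithms can come in a random model. A linear neuron with dense weights has $d=Dn$ inputs, its responses to $n$ standard Gaussian samples must be kept up to relative error $D^{-\gamma}$, and $n\to\infty$ with $D$ a large constant. To leading order in $D$, the sparsest solution keeps $\frac{\gamma}{1+\gamma}n$ weights, while the best stable algorithm keeps $(1-e^{-\gamma})n$. A stable reweighted $\ell_1$ method attains the second value, and below it every stable algorithm succeeds with vanishing probability. This covers proximal log-sum reweighting with $o(\log n)$ rounds, and polynomial maps of degree $o(n)$ with bounded second moment. For a ReLU neuron, the optimum and the lower bound hold with $n/2$ in place of $n$, and a polynomial-time algorithm matches the lower bound.

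***Index Terms*—** Network pruning, sparse approximation, reweighted optimization, average-case complexity.

## 1. INTRODUCTION

A trained network is often compressed one layer at a time, by seeking sparse weights that reproduce the responses of the layer on sample data. Net-trim [1] does this by $\ell_1$ minimization, and layer-wise reconstruction also underlies methods for large language models [2]. Jiang, Yang, Shi and Wang [3] replaced the $\ell_1$-norm by the log-sum function and applied the reweighting of [4]. They proved that cluster points are stationary, and they observed much better compression. This raises the question of how much of the distance to the $\ell_0$ optimum such methods can cover on typical data.

Worst-case hardness results for sparse regression [5, 6, 7] do not answer this question. Hardness has been derived from lattice problems for certain nearly Gaussian designs [8], and an overlap gap is known for recovering a planted sparse vector [9]. In pruning, however, the given vector is dense. Approximation of a generic vector over a Gaussian dictionary was studied by the nonrigorous replica method in [10]. Bounds for the best possible dictionary appear in [11], and greedy encoding is optimal when the number of atoms used is a vanishing fraction of the dimension [12]. To our knowledge, no sharp algorithmic threshold has been proved when this fraction is constant.

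We find this threshold for a dense linear neuron with $Dn$ inputs, $n$ Gaussian samples and tolerance $D^{-\gamma}$, where $n\to\infty$ and then $D\to\infty$. Linear algebra prunes such a neuron to $n$ weights with no error. The fractions of these $n$ weights needed by the optimum and by the best stable algorithm are
$$\alpha_{\rm opt}=\frac{\gamma}{1+\gamma},\qquad \alpha_{\rm alg}=1-e^{-\gamma}.$$
The possible saving thus decays like $1/\gamma$, but the saving available to stable algorithms decays exponentially. Here an algorithm is stable if its output barely moves when the data receive noise of some variance $\tau\gg1/n$. Lower bounds for this class are evidence of computational hardness, but they do not cover all polynomial-time algorithms [13].

Our main result is the lower bound. It belongs to the line of work on overlap gaps [14, 15, 16, 17]. We borrow the first-moment count over sequences of solutions from [15, 16], and a positivity argument for chains of instances from [18]. Two steps are particular to this problem. First, a solution that is too sparse must have few weights in some range of magnitudes. Second, such solutions form a set of bounded local dimension at the corresponding scale. We do not show that this set is disconnected. We show instead that paths inside it reach too few places to serve exponentially many instances.

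## 2. PROBLEM STATEMENT

### 2.1. Layer-wise Pruning with Gaussian Inputs

Once the error budget is divided among the neurons of a layer, each neuron is pruned separately. Let $A\in\mathbb R^{n\times d}$ hold $n$ input samples as rows, with independent $N(0,1)$ entries. We call such a matrix *standard*. Put
$$d=Dn,\qquad L=\log D,\qquad \epsilon=D^{-\gamma},$$
where $D$ is an integer and $\gamma>0$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The trained weights form a known deterministic unit vector $w^*$. Throughout, we assume that it is *dense*:
$$\|w^*\|_\infty\to0,\qquad \|w-w^*\|\ge\tfrac12\ \text{ whenever }\|w\|_0\le n .$$
For example, its entries may be $\pm d^{-1/2}$. The pruning problem is
$$\underset{w\in\mathbb R^d}{\text{minimize}}\ \ \|w\|_0\quad\text{subject to}\quad\|\phi(Aw)-\phi(Aw^*)\|\le\epsilon\sqrt n. \tag{1}$$
In the *linear case*, $\phi(x)=x$ and we set $\nu=1$. In the *ReLU case*, $\phi(x)=\max(x,0)$ and we set $\nu=1/2$. For $\alpha\in(0,1)$, an *$\alpha$-solution* is a feasible $w$ with $\|w\|_0\le\alpha\nu n$.

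The ReLU constraint is the one posed in [3], and its feasible set contains the convex proxy used there. The linear constraint also measures the population error when the inputs are $A^T\xi$ for an isotropic latent vector $\xi\in\mathbb R^n$.

"With high probability" (w.h.p.) refers to $n\to\infty$ with $D$ fixed. "Large $D$" means $D\ge D_0(\alpha,\gamma)$. Constants $C$ depend only on $\alpha$ and $\gamma$, while $O(\cdot)$ may depend on all fixed parameters. We use Gaussian concentration and two standard facts.

- **(F1)** For $a\ge b$, the singular values of a standard $a\times b$ matrix lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$ [19].
- **(F2)** Let $F$ and $F'$ be minimized over the same convex set. If $F$ is $\mu$-strongly convex and $F-F'$ is $\ell$-Lipschitz on a set containing both minimizers, then the minimizers are within $2\ell/\mu$ of each other.

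### 2.2. Stable Algorithms

An algorithm is a measurable map $\mathcal A$ from $A$ and an independent random seed to $\mathbb R^d$. For $\tau\in(0,1]$ let
$$A'=e^{-\tau}A+\sqrt{1-e^{-2\tau}}\,G, \tag{2}$$
where $G$ is an independent standard matrix. By (F1), $\|A-A'\|=O(\sqrt{\tau n})$ w.h.p.

**Definition 1.** *Let $\Pi(\tau)=\mathbb P(\|\mathcal A(A)-\mathcal A(A')\|>\epsilon)$, with the same seed in both runs. The algorithm is stable if $\Pi(\tau_n)\to0$ for some sequence with $n\tau_n\to\infty$.*

One example is the log-sum iteration of [3] for the linear constraint, with a proximal term added. It starts from $w^0=0$ and sets
$$w^{t+1}=\underset{\|A(w-w^*)\|\le\epsilon\sqrt n}{\arg\min}\ \sum_i\frac{|w_i|}{\sqrt n\,(1+p\sqrt n\,|w^t_i|)}+\frac\mu2\|w-w^t\|^2. \tag{3}$$
The factors $\sqrt n$ reflect the scale $n^{-1/2}$ of the weights.

**Lemma 1.** *The following algorithms are stable:*

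*(a) polynomial maps of degree $o(n)$ with $\mathbb E\|\mathcal A(A)\|^2=O(1)$;*

*(b) iteration (3), with any fixed $p,\mu>0$ and $o(\log n)$ rounds.*

*Proof.* (a) If the degree is at most $r\ge1$, the Hermite expansion gives $\mathbb E\|\mathcal A(A)-\mathcal A(A')\|^2\le2\tau r\,\mathbb E\|\mathcal A(A)\|^2$. Take $\tau=(nr)^{-1/2}$.

(b) Take $\tau=n^{-1/2}$, so that $\|A-A'\|\le\delta\sqrt n$ w.h.p. with $\delta=O(n^{-1/4})$. The weighted norm in (3) is $\sqrt D$-Lipschitz. For fixed weights, the proximal map is nonexpansive and moves the feasible point $w^*$ by at most $2\sqrt D/\mu$. Hence all minimizers below lie within $\log n$ of $w^*$.

Such a point, if feasible for one of $A,A'$, becomes feasible for the other after shrinking towards $w^*$ by the factor $(1+\delta\log n/\epsilon)^{-1}$. This moves it by $O(\delta\log^2n)$ and changes the objective by $O(\delta\log^3n)$. By strong convexity, changing the matrix moves the minimizer by $O(\delta^{1/2}\log^2n)$. By (F2), changing $w^t$ by a vector of length $e$ moves it by at most $2(p+\mu)e/\mu$. The distance $e_t$ between the two runs therefore satisfies $e_{t+1}\le O(e_t)+n^{-1/8+o(1)}$. It is still $o(1)$ after $o(\log n)$ rounds. □

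## 3. ITERATIVELY REWEIGHTED ALGORITHM

We first approximate a target that is independent of the matrix. Consider the following setting.

**(S)** $B$ is standard, with $m\in[n/3,n]$ rows and between $d/3$ and $d$ columns $B_i$. The vector $y\in\mathbb R^m$ is fixed, with $\|y\|\le2\sqrt n$.

We seek $u$ such that
$$\|u\|_0\le\alpha m,\qquad\|Bu-y\|\le\epsilon\sqrt n/4,\qquad\|u\|\le L^3. \tag{4}$$

Let $\alpha>\alpha_{\rm alg}$. Fix $\alpha_1\in(\alpha_{\rm alg},\alpha)$, a small $\eta=\eta(\alpha,\gamma)>0$ and a large $K=K(\alpha,\gamma,D)$. Put
$$T=\lceil L^2\rceil,\qquad b=\lfloor\alpha_1m/T\rfloor,\qquad\mu=\eta m .$$
Take disjoint pools $P_1,\dots,P_T$ of $\lfloor d/(3T)\rfloor$ columns each. With $\bar\Phi$ the standard normal tail, define $\theta_1<\theta_2$ by
$$|P_1|\bar\Phi(\theta_1)=(1+2\eta)b,\qquad|P_1|\bar\Phi(\theta_2)=(1+\eta)b .$$

> **Algorithm 1: Reweighted pursuit**
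>
> **Input:** $B$ and $y$. Set $u=0$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. Set $r=y-Bu$. For $i\in P_t$, set $c_i=\langle B_i,r\rangle/\max(\|r\|,\epsilon\sqrt n/8)$.
> 2. For $i\in P_t$, set $a_i=K\sqrt n\,\min\{1,(\theta_2-c_i)_+/(\theta_2-\theta_1)\}$.
> 3. Minimize $\|r-B\Delta\|^2+\mu\|\Delta\|^2+\sum_ia_i|\Delta_i|$ over $\Delta$ supported on $P_1\cup\dots\cup P_t$. Add the minimizer to $u$.
>
> **end**
>
> **Output:** $u$, soft-thresholded at level $(Kn)^{-1/2}$.

This is a continuous variant of stagewise orthogonal matching pursuit [20], with fresh columns in each round as in [12].

**Lemma 2.** *In setting (S), let $\alpha>\alpha_{\rm alg}$ and let $D$ be large. The output of Algorithm 1 satisfies (4) w.h.p., uniformly in $m$ and $y$.*

*Proof.* Comparing with $\Delta=0$ shows that $\|r\|$ never increases and that each optimal value is at most $4n$. Hence $\|u\|\le2T\sqrt{n/\mu}\le L^3$.

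*Sparsity.* Given the past, the $c_i$ of a round are independent centered Gaussians of variance at most one. So w.h.p. at most $(1+3\eta)\alpha_1m$ coordinates in total receive a weight below $K\sqrt n$. On the other coordinates, $u$ has $\ell_1$-norm at most $4T\sqrt n/K$, so at most $4Tn/\sqrt K$ of them survive thresholding. By (F1), thresholding changes $Bu$ by at most $3D\sqrt{n/K}$. For small $\eta$ and large $K$, it remains only to show that $\|r\|$ falls below $\epsilon\sqrt n/8$.

*One round.* Consider a round $t$ before this happens, and let $\hat r=r/\|r\|$. W.h.p. at least $b$ indices of $P_t$ have $c_i\ge\theta_2$, and thus weight zero. Let $I_t$ consist of the first $b$ of them. For $i\in I_t$ put $G_i=B_i-(c_i-\xi_i)\hat r$, with fresh $\xi_i\sim N(0,1)$. Given the past and the $c_i$, the $G_i$ are independent standard Gaussian vectors.

Let $S=I_1\cup\dots\cup I_{t-1}$ and $j=|S|=(t-1)b$. The submatrix $B_S$ differs from a standard matrix by a matrix of rank at most $T$. By (F1), w.h.p. all but $T$ of its $j$ singular values exceed $c_*\sqrt m$, where $c_*=(1-\sqrt{\alpha_1})/2$. Thus $Q=(I+B_SB_S^T/\mu)^{-1}$ satisfies
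$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\le m-j+T+\eta m/c_*^2 .$$

Write $v=\sum_{i\in I_t}B_i=\chi\hat r+\sqrt b\,g$. Here $g=b^{-1/2}\sum_{i\in I_t}G_i$ is standard and independent of the past, and $\chi\ge b\theta_1$ w.h.p. Take $\Delta$ equal to a scalar $x$ on $I_t$, optimal on $S$, and zero elsewhere. Its objective value is
$$(r-xv)^TQ(r-xv)+\mu bx^2 .$$
In probability, $g^TQg=\operatorname{tr}Q+O(\sqrt n)$ and $\hat r^TQg=O(1)$. Hence w.h.p., for all $x$, this value is at most
$$(1+o(1))(\|r\|-x\chi)^2+x^2bF_t,$$
where $F_t=(1+\eta')m-j$ and $\eta'=\eta(2+c_*^{-2})$. Minimizing over $x$ shows that the round divides $\|r\|^2$ by at least $(1-o(1))(1+b\theta_1^2/F_t)$.

*All rounds.* As $D\to\infty$, we have $\theta_1^2\sim2L$ and $b\theta_1^2/F_t\le C/L$. A Riemann sum gives
$$\sum_{t\le T}\log\Big(1+\frac{b\theta_1^2}{F_t}\Big)\sim2L\log\frac{1+\eta'}{1+\eta'-\alpha_1}.$$
Since $\alpha_1>1-e^{-\gamma}$, the sum exceeds $2\gamma L+6$ for small $\eta$ and large $D$. This takes $\|r\|^2$ from at most $4n$ to below $\epsilon^2n/64$. □

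**Theorem 1.** *Let $\alpha>1-e^{-\gamma}$ and let $D$ be large. In both the linear and the ReLU case, a polynomial-time algorithm outputs an $\alpha$-solution w.h.p. In the linear case this algorithm is stable.*

*Proof.* Let $z=Aw^*$. The seed consists of a standard Gaussian $g\in\mathbb R^n$ and a diagonal matrix $\Sigma$ of random signs. The matrix
$$B=\big(A+(g-z)w^{*T}\big)\Sigma$$
is standard and independent of $(z,\Sigma)$. We compute a bounded $u$ from $(B,z)$ and output $w=\Sigma u$. Then
$$Aw=Bu+(z-g)\langle w^*,w\rangle,\qquad\mathbb E[\langle w^*,w\rangle^2\mid u]\le\|w^*\|_\infty^2\|u\|^2 .$$
So $\|Aw-Bu\|=o(\sqrt n)$ w.h.p., and it suffices to make $\|\phi(Bu)-\phi(z)\|\le\epsilon\sqrt n/2$.

*Linear case.* Apply Lemma 2 with $y=z$. For stability, replacing $A$ by $A'$ changes $B$ and $z$ by $O(\sqrt{\tau n})$ w.h.p. Suppose that $u$ has changed by $O(\sqrt\tau)$ at the start of a round. Then $r$ and $(c_i)$ change by $O(\sqrt{\tau n})$, and $(a_i)$ changes by $O(n\sqrt\tau)$. The objective is $2\eta n$-strongly convex, and on bounded sets it changes by an $O(n\sqrt\tau)$-Lipschitz function. By (F2) and induction over the $T$ rounds, the output changes by $O(\sqrt\tau)$. Take $\tau=n^{-1/2}$.

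*ReLU case.* Fix $\alpha_2\in(\alpha_{\rm alg},\alpha)$ and $0<\gamma_0<(\alpha-\alpha_2)/4$, and let $\epsilon_0=D^{-\gamma_0}$. Split the columns of $B$ into halves $B^{(1)}$ and $B^{(2)}$. Lemma 2 with parameters $(2\gamma_0,\gamma_0)$ gives a $2\gamma_0n$-sparse $u^{(1)}$ such that $\tilde z=B^{(1)}u^{(1)}$ satisfies $\|\tilde z-z\|\le\epsilon_0\sqrt n$. Let
$$R=\{i:z_i>0\ \text{ or }\ \tilde z_i>-\sqrt{\epsilon_0}\}.$$
At most $\epsilon_0n$ indices of $R$ have $z_i\le-2\sqrt{\epsilon_0}$. Hence $n/3\le|R|\le(\frac12+2\sqrt{\epsilon_0})n$ w.h.p.

Apply Lemma 2 with parameters $(\alpha_2,\gamma)$ to the rows $R$ of $B^{(2)}$ and the target $(z-\tilde z)_R/\epsilon_0$. Multiply the result by $\epsilon_0$ to get $u^{(2)}$. The vector $u=(u^{(1)},u^{(2)})$ has at most $\alpha n/2$ nonzero entries, and its error on $R$ is at most $\epsilon\sqrt n/4$.

Outside $R$ we have $\phi(z_i)=0$ and $\tilde z_i\le-\sqrt{\epsilon_0}$. These rows of $B^{(2)}$ were not used, so the entries $(B^{(2)}u^{(2)})_i$ are conditionally independent centered Gaussians of standard deviation at most $\epsilon_0L^3$. Each row has expected squared error at most $\exp(-1/(2\epsilon_0L^6))\le\epsilon^2/32$. By the law of large numbers, the error outside $R$ is at most $\epsilon\sqrt n/4$ w.h.p. □

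## 4. FAILURE OF STABLE ALGORITHMS

Put $m=\lfloor(\nu-2\sqrt\epsilon)n\rfloor$ and $k=\lfloor\alpha\nu n\rfloor$. For large $D$ and $n$, we have $m\ge n/3$, and $k/m$ is as close to $\alpha$ as we wish. Below, $R$ ranges over sets of $m$ rows, and $A_R$ is the corresponding submatrix.

**Lemma 3.** *For large $D$:*

*(a) W.h.p., every feasible $w$ satisfies $\|A_R(w-w^*)\|\le\epsilon\sqrt n$ for some $R$.*

*(b) W.h.p., $\|Av\|\le4\sqrt{Ln}\,\|v\|$ for all $n$-sparse $v$.*

*(c) For $t>0$, the probability that $\|A_R(w-w^*)\|\le t\sqrt n\,\|w-w^*\|$ for some $R$ and some $k$-sparse $w$ is at most $(2e^2)^nD^kt^{m-k}$.*

*Proof.* (a) Only the ReLU case needs proof. W.h.p. at least $(\frac12-\sqrt\epsilon)n$ rows have $(Aw^*)_i>\sqrt\epsilon$. By feasibility, at most $\epsilon n$ of them have $(Aw)_i\le0$. On the rest, the ReLU error equals the linear error.

(b) Apply (F1) with $x=2\sqrt{Ln}$ to each of at most $(eD)^n$ supports.

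(c) The least singular value of a standard $m\times(k+1)$ matrix is at most $x$ with probability at most $(ex\sqrt m/(m-k))^{m-k}$ [21, Prop. A.3]. For $x=t\sqrt n$, this is at most $e^nt^{m-k}$. Apply it to $A_R$ on the span of $w^*$ and $k$ coordinate vectors. There are at most $2^n$ sets $R$ and $\binom dk\le e^nD^k$ supports. □

For the rest of this section, let $\alpha<\alpha'<1-e^{-\gamma}$ and take $D$ so large that $k\le\alpha'm$. Then $m-k\ge\kappa n$, where $\kappa=e^{-\gamma}/3$. Call $A$ *regular* if (a) and (b) hold and every $\alpha$-solution has norm at most $D^{3/\kappa}$. Part (c) with $t=D^{-2/\kappa}$ shows that $A$ is regular w.h.p.

Since $e^\gamma>1/(1-\alpha')$, we can fix $\zeta\in(0,1)$ and an integer $H$ such that $\beta=\gamma/H$ satisfies
$$(1+(1-\zeta)\beta)^H>1/(1-\alpha'). \tag{5}$$
For a vector $w$, let $j_h$ be the number of entries with $|w_i|\ge D^{-h\beta}/\sqrt n$. The next lemma is the source of the threshold $1-e^{-\gamma}$.

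**Lemma 4.** *Every $k$-sparse $w$ has a gap at some level $h\in\{1,\dots,H\}$, meaning that*
$$j_h-j_{h-1}\le(1-\zeta)\beta\,(m-j_h).$$

*Proof.* Otherwise $m-j_{h-1}>(1+(1-\zeta)\beta)(m-j_h)$ for every $h$. Multiplying these inequalities and using (5) gives $m>(m-k)/(1-\alpha')\ge m$. □

Fix a level $h$, and put $s=D^{-(h-1)\beta}$ and $\delta=D^{-\beta}s\ge\epsilon$. Let $U$ be the set of $u\in(\delta/\sqrt n)\mathbb Z^d$ such that:

- $\|u\|\le D^{3/\kappa}$ and $\|u\|_0\le k$;
- at most $(1-\zeta)\beta(m-\|u\|_0)$ nonzero entries have modulus below $s/(2\sqrt n)$.

Say that $u$ *fits* $A$ if $\|A_R(u-w^*)\|\le5\delta\sqrt{Ln}$ for some $R$.

Suppose that $A$ is regular and that $w$ is an $\alpha$-solution with a gap at level $h$. Round its entries towards zero to multiples of $\delta/\sqrt n$. The result $u$ has $j_h$ nonzero entries, and at least $j_{h-1}$ of them have modulus at least $s/(2\sqrt n)$. The vector $u-w$ is $k$-sparse, so by Lemma 3(a) and (b),
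$$u\in U,\qquad\|u-w\|\le\delta,\qquad u\text{ fits }A. \tag{6}$$

An *ensemble* is a finite family $A^\omega=\sum_l(e_\omega)_lG_l$, where the $G_l$ are independent standard matrices and the $e_\omega$ are deterministic unit vectors. Put $c=\zeta\beta\kappa<1$ and $\rho=\sqrt c/4$.

**Lemma 5.** *There is an integer $q=q(\alpha,\gamma)$ such that the following holds for large $D$ and every ensemble with at most $e^{2n}$ members. With probability at least $1-e^{-n}$, there are no $u^0,u^1,\dots,u^q\in U$ and $\omega_1,\dots,\omega_q$ such that, for every $a=1,\dots,q$:*

*(i) $\|u^a-u^0\|\le\rho s$;*

*(ii) the tensor $t_a=e_{\omega_a}\otimes(u^a-w^*)$ is at distance at least $\rho s/20$ from $\operatorname{span}(t_1,\dots,t_{a-1})$;*

*(iii) $u^a$ fits $A^{\omega_a}$.*

*Proof.* By comparison of volumes, a ball of radius $x\sqrt n$ in $\mathbb R^j$, with $x\ge1$ and $j\le n$, contains at most $C^nx^j$ integer points. Also, $\{1,\dots,d\}$ has at most $\sum_{i\le x}(Dn)^i/i!\le e^nD^x$ subsets of size at most $x$. In particular, $|U|\le D^{C_1n}$ with $C_1=2+\gamma+3/\kappa$.

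Fix $u^0$, and consider $u\in U$ with $\|u\|_0=j$ and $\|u-u^0\|\le\rho s$. Outside the support of $u^0$, it has at most $4\rho^2n=cn/4$ entries of modulus at least $s/(2\sqrt n)$. Its support therefore has at most
$$2^ne^nD^{(1-\zeta)\beta(m-j)+cn/4}$$
possible values. Each support carries at most $C^nD^{\beta j}$ such vectors. Since $\zeta\beta(m-j)\ge cn$, summing over $j$ shows that at most
$$C^nD^{\beta m-3cn/4} \tag{7}$$
vectors of $U$ satisfy (i).

Now fix a tuple satisfying (i) and (ii). We have $A^{\omega_a}(u^a-w^*)=\mathbf Gt_a$, where $\mathbf G=[G_1\ G_2\ \cdots]$. Given $\mathbf Gt_1,\dots,\mathbf Gt_{a-1}$, this vector is Gaussian with covariance $\sigma^2I_n$, where $\sigma\ge\rho s/20$. Bounding its density on each row set $R$ shows that (iii) has conditional probability at most
$$2^n\Big(\frac{C\delta\sqrt L}{\rho s}\Big)^m\le(C\sqrt L)^nD^{-\beta m}. \tag{8}$$

The product of (7), (8) and the $e^{2n}$ choices of $\omega_a$ is at most $D^{-cn/2}$ for large $D$. The expected number of tuples satisfying (i)–(iii) is thus at most $D^{C_1n-qcn/2}$. Take $q=\lceil2(C_1+1)/c\rceil$. □

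We can now prove the main result.

**Theorem 2.** *Let $\alpha<1-e^{-\gamma}$ and let $D$ be large. In both the linear and the ReLU case, for every algorithm and every $\tau\in(0,1]$,*
$$\mathbb P\big(\mathcal A(A)\text{ is within }\epsilon\text{ of an }\alpha\text{-solution}\big)\le C\big(\sqrt{\Pi(\tau)}+e^{-n\tau/4}\big)+o(1),$$
*where $o(1)$ depends on neither $\mathcal A$ nor $\tau$. In particular, every stable algorithm succeeds with probability tending to zero.*

*Proof.* We may assume that $n\tau>2$. Let $E_h$ be the event that $A$ is regular and $\mathcal A(A)$ is within $\epsilon$ of an $\alpha$-solution with a gap at level $h$. By Lemma 4, it suffices to bound $\mathbb P(E_h)$ for each $h$.

*Step 1: good chains are not too rare.* Iterating (2) with the seed held fixed defines a stationary reversible Markov chain. Call a step *good* if $E_h$ holds at both ends and the two outputs differ by at most $\epsilon$. Let $p_N$ be the probability that $N$ consecutive steps are good.

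The two ends of a step are conditionally i.i.d. given the seed and an intermediate matrix at noise level $\tau/2$. Likewise, the two halves of a chain of length $2N$ are conditionally i.i.d. given the seed and the middle matrix. Jensen's inequality gives
$$p_1\ge\mathbb P(E_h)^2-\Pi(\tau),\qquad p_{2N}\ge p_N^2. \tag{9}$$
Let $N$ be the power of two in $[1/\tau,2/\tau)$. Then $N<n$ and $p_N\ge p_1^N$.

*Step 2: local geometry.* Run $\lceil e^n\rceil$ chains of length $N$ with a common initial matrix, a common seed and independent noise. Their matrices form an ensemble with at most $e^{2n}$ members. Assume the conclusion of Lemma 5, and let $Z$ be the set of $u\in U$ that fit some member. Every ball $\mathcal B$ of radius $\rho s$ centered in $U$ has two properties.

**(P1)** A $(\rho s/4)$-separated subset of $Z\cap\mathcal B$ has at most $15^q$ points.

To see this, select points $u^a\in Z\cap\mathcal B$ for as long as $u^a-w^*$ can be taken at distance at least $\rho s/20$ from the span $V$ of its predecessors. The earlier tensors have second factors in $V$, so (ii) holds, and the selection stops with $\dim V<q$. Thus $Z\cap\mathcal B$ lies within $\rho s/20$ of $w^*+V$. Projecting the separated set onto $w^*+V$ gives a $0.15\rho s$-separated set in a ball of radius $\rho s$. It has at most $(1+2/0.15)^q\le15^q$ points.

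**(P2)** Fewer than $q$ chains have a final matrix that is fitted by a point of $U\cap\mathcal B$.

Indeed, the vector $e_\omega$ of a final matrix has a component of length $\sqrt{1-e^{-2N\tau}}\ge0.9$ on coordinates used by no other chain. Also, $\|u-w^*\|\ge1/2$ for $u\in U$. So $q$ such chains would satisfy (i)–(iii).

*Step 3: counting.* Let $Z'$ be a maximal $(\rho s/4)$-separated subset of $Z$. For each member of the ensemble at which $E_h$ holds, (6) provides a fitting $u\in U$ within $2\delta$ of the output. Choose a representative in $Z'$ within $\rho s/4$ of this $u$.

Across a good step, the representative moves by at most $5\delta+\rho s/2\le\rho s$, since $D$ is large. All good chains start at the same representative. By (P1), their final representatives take at most $15^{qN}$ values. By (P2), each value serves fewer than $q$ chains. Hence at most $q15^{qN}$ chains are good.

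Taking expectations, and allowing for the failure of Lemma 5, we get
$$\lceil e^n\rceil p_N\le q15^{qN}+\lceil e^n\rceil e^{-n}.$$
So $p_N\le2q15^{qN}e^{-n}$, and $p_1\le p_N^{1/N}\le2q15^qe^{-n\tau/2}$. By (9),
$$\mathbb P(E_h)\le\sqrt{\Pi(\tau)}+Ce^{-n\tau/4}.$$
Sum over the $H$ levels and add the probability that $A$ is not regular. □

## 5. COMPARISON WITH THE OPTIMUM

We now show that solutions exist well below the threshold of Theorem 2. The relation between $D$, $\epsilon$ and $\alpha_{\rm opt}$ agrees with the one found in [11] for the best dictionary.

**Lemma 6.** *In setting (S), let $\alpha>\gamma/(1+\gamma)$ and let $D$ be large. W.h.p., uniformly in $m$ and $y$, some $u$ satisfies (4).*

*Proof.* After increasing $\gamma$ slightly, it suffices to reach error $C\epsilon\sqrt m$. Let $J=\lceil3\gamma\rceil$ and $\lambda=D^{-1/3}$. Choose $\alpha_1,\eta>0$ with
$$\alpha_1+J\eta\le\alpha,\qquad(1-\eta)\alpha_1>\gamma/(1+\gamma).$$
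Form $n$ disjoint *sections* of $M=\lfloor D/3\rfloor$ columns each.

*Step 1: covering a set of measure $e^{-Cm}$.* Let $k_1=\lfloor\alpha_1m\rfloor$. Draw $w$ by picking a uniform column in each of $k_1$ sections, with independent coefficients uniform on $[1,2]/\sqrt{k_1}$. Let $f$ be the density of $Bw+\epsilon\xi$ given $B$, where $\xi$ is standard Gaussian. With $w'$ an independent copy of $w$,
$$\mathbb E\int f^2=(2\pi)^{-m/2}\,\mathbb E\,(2\epsilon^2+\|w-w'\|^2)^{-m/2}.$$
Put $j=\lceil(1-\eta)k_1\rceil$. If $w$ and $w'$ share fewer than $j$ columns, then $\|w-w'\|^2\ge2\eta$. They pick the same columns in $j$ prescribed sections with probability $M^{-j}$, and their difference on those columns then has density at most $k_1^{j/2}$. Moreover,
$$k_1^{j/2}\int_{\mathbb R^j}\frac{dx}{(\epsilon^2+\|x\|^2)^{m/2}}=\epsilon^{j-m}(\pi k_1)^{j/2}\frac{\Gamma(\frac{m-j}2)}{\Gamma(\frac m2)}\le C^m\epsilon^{j-m}.$$
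Since $j>\gamma(m-j)$, we obtain $\mathbb E\int f^2\le C^m(1+D^{\gamma(m-j)-j})\le2C^m$.

Let $E$ be the set of points of norm at most $3\sqrt m$ that lie within $2\epsilon\sqrt m$ of some possible $Bw$. Since $\|w\|\le2$, we have $\mathbb E\int_Ef\to1$. By Markov's inequality, w.h.p. $\int_Ef\ge1/2$ and $\int f^2\le C^m$. Cauchy–Schwarz then gives $\operatorname{vol}E\ge C^{-m}$. The set $F=y-E$ lies in the ball of radius $7\sqrt m$. It therefore has measure at least $e^{-Cm}$ under $N(0,vI)$ for every $v\in[1,2]$.

*Step 2: nearly hitting such a set.* Take $k_2=\lfloor\eta m\rfloor$ fresh sections. A *codeword* is $k_2^{-1/2}$ times a sum of one column from each. We claim that if a fixed closed set $F'$ has standard Gaussian measure $p\ge e^{-Cm}$, then w.h.p. some codeword is within $\lambda\sqrt m$ of $F'$.

Two codewords sharing $i$ columns are standard Gaussian vectors with correlation $i/k_2$. By Gaussian hypercontractivity [22], both lie in $F'$ with probability at most
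$$p^{2/(1+i/k_2)}\le p^2e^{2Cmi/k_2}.$$
For a uniform pair of codewords, $i$ is binomial with parameters $k_2$ and $1/M$. The second moment method shows that some codeword lies in $F'$ with probability at least
$$(1+e^{2Cm/k_2}/M)^{-k_2}\ge e^{-C'm/D},$$
where $C'$ does not depend on $D$. The distance from the set of codewords to $F'$ is a 1-Lipschitz function of the entries of $B$. By concentration, its mean is at most $\sqrt{2C'm/D}$, and w.h.p. it is at most $\lambda\sqrt m$ for large $D$.

*Step 3: refinement.* For independent standard Gaussian vectors $\xi_0,\dots,\xi_J$, define
$$g_i(x)=\mathbb P\Big(x+\sum_{l=i}^J\lambda^l\xi_l\in F\Big).$$
Step 1 gives $g_0(x_0)\ge e^{-K_0m}$ at $x_0=0$, with $K_0$ independent of $D$. Suppose that $g_i(x_i)\ge e^{-K_im}$ and $i<J$. Since $g_i(x)=\mathbb Eg_{i+1}(x+\lambda^i\xi_i)$, the set
$$\{t:\ g_{i+1}(x_i+\lambda^it)\ge\tfrac12e^{-K_im}\}$$
has standard Gaussian measure at least $\frac12e^{-K_im}$. Step 2 gives a codeword $t$ within $\lambda\sqrt m$ of this set. Put $x_{i+1}=x_i+\lambda^it$.

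The noise defining $g_{i+1}$ has variance at least $\lambda^{2i+2}$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$g_{i+1}(x')^2\le g_{i+1}(x)\exp\big(\|x-x'\|^2/\lambda^{2i+2}\big).$$
Hence $g_{i+1}(x_{i+1})\ge e^{-K_{i+1}m}$ with $K_{i+1}=2K_i+3$.

Finally, $g_J(x_J)\ge e^{-K_Jm}$ and the Gaussian tail bound give $\operatorname{dist}(x_J,F)\le C\lambda^J\sqrt m\le C\epsilon\sqrt m$. So $y$ is within $C\epsilon\sqrt m$ of $x_J+Bw$ for some possible $w$. This combination uses $k_1+Jk_2\le\alpha m$ columns, and its coefficient vector has norm at most $4$. □

**Theorem 3.** *Let $\alpha\ne\gamma/(1+\gamma)$ and let $D$ be large. In both the linear and the ReLU case, w.h.p. an $\alpha$-solution exists if $\alpha>\gamma/(1+\gamma)$, and none exists if $\alpha<\gamma/(1+\gamma)$.*

*Proof.* For existence, repeat the proof of Theorem 1 with Lemma 6 in place of the last use of Lemma 2 in each case, taking $\alpha_2\in(\alpha_{\rm opt},\alpha)$.

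For nonexistence, take $m$ and $k$ as in Section 4. By Lemma 3(a) and the density of $w^*$, a solution implies the event of Lemma 3(c) with $t=2\epsilon$. That event has probability at most $(4e^2)^nD^{k-\gamma(m-k)}$, which tends to zero when $\alpha<\gamma(1-\alpha)$ and $D$ is large. □

**Table 1.** Retained weights as a fraction of $\nu n$, computed from the limiting formulas.

| $\gamma$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\alpha_{\rm opt}$ | 0.333 | 0.500 | 0.667 | 0.800 |
| $\alpha_{\rm alg}$ | 0.393 | 0.632 | 0.865 | 0.982 |

Table 1 compares the thresholds at a fixed tolerance. At a fixed sparsity $\alpha$, the corresponding error exponents are $\alpha/(1-\alpha)$ and $\log\frac1{1-\alpha}$. For a linear neuron pruned to $0.9n$ weights, the best error is about $D^{-9}$, while stable algorithms stop at about $D^{-2.3}$.

## 6. CONCLUSION

For a dense linear neuron with many more Gaussian inputs than samples, we determined to leading order both the optimal sparsity and the best sparsity reachable by stable algorithms. The two differ for every $\gamma>0$. A reweighted $\ell_1$ method is optimal among stable algorithms, so no change of penalty can close the gap while the method remains stable. For ReLU neurons, the same bounds hold with half the sample count, and the matching algorithm runs in polynomial time.

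We have not shown that this ReLU algorithm is stable. We have also not proved stability for the iteration of [3] in its original form, with the ReLU proxy constraint and no proximal term. The thresholds at small $D$ and for correlated inputs remain open.
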